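# Minimax Uplink Energy and Scheduling Order for Knowledge-aided Federated Learning in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In knowledge-aided federated learning (KFL), devices with different private models upload class-mean features, called knowledge. Radio resources are usually allocated by minimizing an upper bound for one algorithm, which does not show what other algorithms or codes could achieve. We determine the limit itself in the following model. Each upload comes from a newly sampled device, which solves an arbitrary non-convex local problem exactly and may encode the resulting $Q$-dimensional knowledge in any way. The knowledge loss has weight $\lambda$, device gradients have variance at most $\sigma^2$, and the squared global gradient is at least $\varphi(p)$ at loss gap $p$, for a Lipschitz profile $\varphi$. As $Q\to\infty$ with an arbitrary but fixed number of uploads, the least total uplink rate that reduces the worst-case gap from $\Delta$ to $\varepsilon$ is exactly
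$$\lambda\int_\varepsilon^\Delta\frac{\sigma^2+\varphi(p)}{\varphi(p)^2}\,dp$$
nats per coordinate. This gives the minimum uplink energy on wideband orthogonal channels. We also bound the minimax loss of each schedule by two explicit recursions, which determine it for unquantized uploads and convex $\varphi$. For unquantized uploads, larger cohorts should come last under the Polyak–Łojasiewicz condition. On a linear plateau with large $\lambda$, the larger of two cohort sizes should come first.

## I. Introduction

The KFL framework of Chen, Yi, Liu and Nallanathan [1], like FedProto [2], lets devices with different architectures train together. A device pulls its features toward class prototypes broadcast by the server, then returns its own class means. The design problem in [1] is to choose devices, bandwidth and power so as to minimize the final loss under energy limits. Since no expression for that loss was available, a weighted data volume was optimized in its place. This leaves two questions.

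1. *How much uplink energy does learning require?* A convergence bound for one algorithm cannot answer this, because another quantizer or server rule might need much less.
2. *When should the energy be spent?* Experiments in [3] favor late participation for federated averaging, while [1] recommends early participation for KFL.

We answer both questions in a minimax model of KFL.

### A. Related Works

Upper bounds for stochastic gradient descent (SGD) under the Polyak–Łojasiewicz (PL) condition and its generalizations appear in [5], [6]. Oracle lower bounds up to constants are known for stationarity [7] and for PL-type conditions [8], [9]. Drori and Shamir [10] bound SGD-type methods within a small explicit factor, and exact analyses of SGD on convex problems appear in [11], [12]. McCandlish et al. [4] obtained a trade-off between rounds and samples, and a square-root rule for batch sizes, from a local quadratic model of SGD. Their per-step formula is our recursion (5) for unquantized uploads. None of these works restricts message length.

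For limited communication, order-optimal bounds are known for convex problems with general encoders [13] and for non-convex problems with prescribed compressor classes [14]. Sharp results exist for quantized gradient methods on noiseless strongly convex problems [15]. A single aggregation round has been studied as a Gaussian CEO problem [16], [17], under a Gaussian model for the gradients. We know of no earlier converse that gives the exact communication cost of an entire non-convex stochastic training process over all encoders and server rules.

### B. Motivations and Contributions

Minimizing over a private model produces a Moreau envelope, as in personalized federated learning [21]. If the model is arbitrary, this envelope has curvature at most $\lambda$ but may have concave kinks. This is the natural function class for KFL, and it admits exact answers. Under the model of Section II and Assumptions 1 and 2, we prove the following as $Q\to\infty$.

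- We find the minimum total uplink rate, including its constant (Theorem 2). Under the PL condition it is the Gaussian CEO rate multiplied by the condition number.
- We bound the minimax loss of every schedule (Theorem 1). In these bounds an upload of $R$ nats per coordinate counts as $1-e^{-2R}$ devices.
- We show that the slope of the gradient profile decides the best temporal order (Propositions 2 and 3). Both orders can be optimal within KFL.

The converse hides random directions, as in [7], and uses a localized form of the van Trees argument for quantized data [18], [19]. Achievability uses random spherical codes [20]. The new ingredients are a loss that meets a prescribed gradient profile everywhere with no loss of constants, and an argument that charges the uplink separately for averaging noise and for tracking new directions.

### C. Organization and Notations

Section II gives the model, Section III the limits, and Section IV their consequences for resource allocation. Section V evaluates an example and Section VI concludes. Norms are Euclidean, logarithms are natural, and $s_+=\max\{s,0\}$. "With high probability" (w.h.p.) means with probability tending to one as $Q\to\infty$, uniformly over protocols.

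## II. System Model and Learning Mechanism

### A. Knowledge-aided Loss Function

A device $k$ is drawn from a population. Its class proportions $\pi_{k,c}$ have known means $\pi_c>0$. Its training objective is its empirical loss plus $\lambda/2$ times the mean squared distance between a sample's feature and the prototype $\Omega_c$ of that sample's class [1].

Stack the vectors $\sqrt{\pi_c}\,\Omega_c$ into $x\in\mathbb R^Q$. Stack the class means of model $w$, scaled in the same way, into $m_k(w)$. The optimal local objective is
$$\Phi_k(x)=\min_w\Big\{\ell_k(w)+\frac\lambda2\big\langle x-m_k(w),\,D_k(x-m_k(w))\big\rangle\Big\}.\tag{1}$$
Here $\ell_k$ collects the empirical loss and the within-class variance term. The matrix $D_k$ multiplies block $c$ by $\pi_{k,c}/\pi_c$, so $\mathbb ED_k=I$.

The parameter sets and the functions $\ell_k\ge0$ and $m_k$ are arbitrary. We assume only that a measurable minimizer $w_k(x)$ has been fixed and that the expectations below exist. Define
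$$g_k(x)=\lambda D_k\big(x-m_k(w_k(x))\big),\qquad g=\mathbb Eg_k,\qquad \Phi=\mathbb E\Phi_k-\inf_x\mathbb E\Phi_k(x).$$
Thus $\Phi(x)$ is the excess knowledge-aided loss of devices that train against $x$. We call $g$ the gradient. It equals $\nabla\Phi$ wherever that exists, and full-population KFL aggregation is the step $x\mapsto x-g(x)/\lambda$.

**Lemma 1.** For all $x,y$,
$$\Phi(y)\le\Phi(x)+\langle g(x),y-x\rangle+\frac\lambda2\|y-x\|^2,\qquad \|g(x)\|^2\le2\lambda\Phi(x).\tag{2}$$

*Proof.* Use $w_k(x)$ as a candidate in the definition of $\Phi_k(y)$ and take expectations. Then put $y=x-g(x)/\lambda$ and use $\Phi\ge0$. ∎

### B. Learning Mechanism

A *schedule* specifies $T$ rounds, a finite nonempty set $S_t$ of uploads in round $t$, and a rate $R_j\in(0,\infty]$ for each upload. It does not depend on $Q$. In round $t=0,\dots,T-1$, a *protocol* proceeds as follows.

1. **Device selection.** Each upload is assigned an independent draw from the population.
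2. **Knowledge broadcast.** The server sends each device a query $x$. Queries may differ between devices and depend arbitrarily on earlier rounds.
3. **Local training.** Each device solves (1) at its query.
4. **Knowledge upload.** Device $j$ sends one of at most $e^{QR_j}$ messages. The message is any function of its resulting knowledge, its class proportions, earlier messages and shared randomness. The value $R_j=\infty$ denotes an unquantized upload.

The server finally outputs $x_T$, any function of the messages and the shared randomness. Its memory, computation and downlink are unrestricted.

### C. Cost Model

Uploads use orthogonal channels, as in [1]. Let upload $j$ have bandwidth–time product $n_j$, energy $E_j$ and channel gain $h_j$. With noise density $N_0$,
$$QR_j=n_j\ln\Big(1+\frac{h_jE_j}{n_jN_0}\Big)\le\frac{h_jE_j}{N_0}.\tag{3}$$
Equality is approached as $n_j/Q\to\infty$. Channels are independent of data, so channel-aware schedules are covered by conditioning on the gains.

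### D. Problem Formulation

Fix $\Delta,\sigma>0$ and $0<\mu<\lambda$. A *profile* is a $2\mu$-Lipschitz function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi(p)>0$ for $p>0$.

**Assumption 1.** $\Phi(0)\le\Delta$, and $\|g(x)\|^2\ge\varphi(\Phi(x))$ for all $x$.

**Assumption 2.** $\mathbb E\|g_k(x)-g(x)\|^2\le\sigma^2$ for all $x$.

The PL condition is the case $\varphi(p)=2\mu p$. An interval on which $\varphi$ decreases is a *plateau*: there the guaranteed gradient grows as the loss falls. The parameter $\sigma$ measures data and model heterogeneity together.

The minimax loss of a schedule is
$$\mathcal V_Q=\inf_{\text{protocols}}\ \sup_{\text{populations}}\ \mathbb E\,\Phi(x_T),$$
where the populations satisfy both assumptions.

## III. Convergence Analysis and Fundamental Limits

### A. The Minimax Loss of a Schedule

Set
$$q_j=1-e^{-2R_j},\qquad \nu_t=\sum_{j\in S_t}q_j,\qquad \omega_t=\max_{j\in S_t}e^{-2R_j}.\tag{4}$$
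We call $\nu_t$ the *effective cohort size*. Starting from $\Delta_0=\bar\Delta_0=\Delta$, define
$$\Delta_{t+1}=\Delta_t-\frac1{2\lambda}\,\frac{\varphi(\Delta_t)^2}{\varphi(\Delta_t)+\sigma^2/\nu_t},\tag{5}$$
$$\bar\Delta_{t+1}=\bar\Delta_t-\frac{\eta_t}2\varphi(\bar\Delta_t),\qquad \eta_t=\frac1\lambda\,\frac{\varphi(\bar\Delta_t)}{(1+\omega_t/\nu_t)\varphi(\bar\Delta_t)+\sigma^2/\nu_t}.\tag{6}$$
Both sequences stay in $[(1-\mu/\lambda)^t\Delta,\Delta]$. The map in (5) has slopes in $[1-\mu/\lambda,\,1+\mu/\lambda]$, so $\Delta_T$ decreases in each $\nu_t$.

**Theorem 1.** Under Assumptions 1 and 2, the following hold for every schedule.

(a) $\liminf_Q\mathcal V_Q\ge\Delta_T$.

(b) If $\varphi$ is convex, then $\limsup_Q\mathcal V_Q\le\bar\Delta_T$.

(c) For every profile, $\limsup_Q\mathcal V_Q\le\bar\Delta_T+C(\max_t\eta_t)^{1/6}$. The constant $C$ depends only on $\varphi,\mu,\Delta,\sigma$ and a positive lower bound on $\bar\Delta_T$.

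*Proof.* Appendix A proves (b) and (c). Appendices B–D prove (a). ∎

**Remark 1.** For unquantized uploads, $\omega_t=0$ and $\nu_t=|S_t|$, so $\mathcal V_Q\to\Delta_T$ for convex $\varphi$. At finite rates, (6) is (5) with $\sigma^2$ replaced by $\sigma^2+\omega_t\varphi$. This costs at most a factor $1+2\mu\Delta/\sigma^2$ in effective cohort size, which is close to one under strong heterogeneity.

### B. The Minimum Uplink Rate and Energy

For $0<\varepsilon<\Delta$, let
$$\mathcal R(\varepsilon)=\lambda\int_\varepsilon^\Delta\frac{\sigma^2+\varphi(p)}{\varphi(p)^2}\,dp.\tag{7}$$

**Theorem 2.** Let Assumptions 1 and 2 hold with any profile.

(a) Every schedule with $\sum_jR_j<\mathcal R(\varepsilon)$ has $\liminf_Q\mathcal V_Q>\varepsilon$. Moreover, there is a prior on admissible populations under which every protocol has $\Phi(x_T)>\varepsilon$ w.h.p.

(b) For every $R>\mathcal R(\varepsilon)$, some schedule with $\sum_jR_j\le R$ has $\limsup_Q\mathcal V_Q\le\varepsilon$.

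Consequently, by (3), if all gains equal $h$ and bandwidth and rounds are unrestricted, the infimum of the uplink energy per coordinate is $N_0\mathcal R(\varepsilon)/h$.

*Proof.* See Appendix E. ∎

**Remark 2.** Under the PL condition,
$$\mathcal R(\varepsilon)=\frac\lambda\mu\left[\frac12\ln\frac\Delta\varepsilon+\frac{\sigma^2}{4\mu}\Big(\frac1\varepsilon-\frac1\Delta\Big)\right].$$
The bracket is Oohama's CEO rate [16] for locating the Gaussian minimizer of $\frac\mu2\|x-x^*\|^2$ from many noisy gradients. Non-convex learning therefore costs exactly $\lambda/\mu$ times as much as this estimation problem. No server momentum, interaction or distributed source code lowers that factor.

## IV. Device Scheduling and Wireless Resource Allocation

### A. Power Control and Bandwidth Allocation

Radio resources enter (5) only through $\nu_t$, so this is the quantity to maximize within a round.

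**Proposition 1.** The effective cohort size is jointly concave in the $n_j$ and $E_j$. For fixed $n_j$ and a given total energy in the round, it is maximized by
$$E_j=\frac{n_jN_0}{h_j}\Big[(h_j/h_0)^{Q/(Q+2n_j)}-1\Big]_+,$$
where the threshold $h_0$ is set to exhaust that energy.

*Proof.* The rate in (3) is jointly concave, and $1-e^{-2R}$ is concave and increasing. Also,
$$\frac{\partial q_j}{\partial E_j}=\frac{2h_j}{QN_0}\Big(1+\frac{h_jE_j}{n_jN_0}\Big)^{-1-2n_j/Q}.$$
The optimality conditions equate these derivatives over the devices with $E_j>0$, which gives the formula. ∎

### B. Device Scheduling

**Proposition 2.**

(a) Fix a list of effective cohort sizes. Suppose $\varphi$ is affine on an interval containing the trajectories (5) of all its orderings. If the slope is positive, the nondecreasing order uniquely minimizes $\Delta_T$. If the slope is negative, the nonincreasing order does.

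(b) Under the PL condition with unquantized uploads, the nondecreasing order uniquely minimizes $\lim_Q\mathcal V_Q$.

(c) Let $\varphi$ be affine with negative slope on $[\Delta/2,\Delta]$, and let $T=2\lfloor\lambda/(4\mu)\rfloor$. Fix integers $1\le a<b$, and use $a$ unquantized uploads per round in one half of training and $b$ in the other. For all large $\lambda$, starting with $b$ gives a smaller asymptotic minimax loss than starting with $a$, by a margin bounded away from zero.

The next result also optimizes the cohort sizes. Write $I_r=2\int_\varepsilon^\Delta\varphi(p)^{-r}dp$ and $N_{\rm eff}=\sum_t\nu_t$.

**Proposition 3.** Fix $\varphi,\sigma,\Delta,\varepsilon$. There is a constant $C$ such that, for large $\lambda$, every schedule with $\Delta_T\le\varepsilon$ satisfies
$$(T-\lambda I_1+C)\,(N_{\rm eff}-\lambda\sigma^2I_2+C)\ge(\lambda\sigma I_{3/2}-C)^2.\tag{8}$$
For each fixed $\gamma>0$, the sizes $\nu_t=\gamma\sigma/\sqrt{\varphi(\Delta_t)}$ bring (5) to $\varepsilon$ with
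$$T=\lambda(I_1+\sigma I_{3/2}/\gamma)+O(1),\qquad N_{\rm eff}=\lambda\sigma(\sigma I_2+\gamma I_{3/2})+O(1).$$

Both propositions are proved in Appendix F.

**Remark 3.** The hyperbola (8) and the square-root rule were proposed for SGD in [4]. By Theorem 1(a), the hyperbola constrains every protocol in our model. The rule shrinks the cohort while training leaves a plateau and enlarges it near the optimum.

**Remark 4.** The contraction step in the proof of Theorem 1 of [1] needs a PL-type inequality. The resulting bound weights round $t$ by $A_3^{T-2-t}$ with $A_3<1$, so it gives later rounds more weight. This agrees with Proposition 2(b). Part (c) identifies a mechanism that does support the early scheduling recommended in [1], although we do not claim that it explains those experiments.

## V. Numerical Results

We evaluate (5) under the PL condition with $\mu/\lambda=1/2$ and $\sigma^2=4\varphi(\Delta)$. Thirty unquantized uploads are divided among three rounds. By Remark 1, the entries are limiting minimax losses.

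| Cohort sizes | $\Delta_3/\Delta$ |
|---|---|
| (18, 10, 2) | 0.379 |
| (10, 10, 10) | 0.328 |
| (8, 10, 12) | 0.326 |
| (2, 10, 18) | 0.355 |

The third schedule is a convex combination of the second and fourth, yet it beats both. No objective that is linear in the cohort sizes, such as a weighted data volume, can reproduce this ranking.

## VI. Conclusion

For KFL with freshly sampled devices and exact local training, we found the minimax uplink rate and energy in high dimension, and showed how the gradient profile governs the order of participation.

The converse has a definite scope. It uses constructed private losses rather than a standard network, and their envelope has kinks, so it does not apply to the smaller class with Lipschitz gradients. It does not cover device reuse, encoders that inspect more than the knowledge, or a number of uploads that grows with $Q$. Computation energy is not counted. For an individual finite-rate schedule, the gap between (5) and (6) remains open.

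## Appendix

We use one standard fact about the unit sphere of $\mathbb R^Q$. For a fixed $s\in(0,1)$ and a unit vector $u$, the cap $\{z:\langle z,u\rangle\ge s\}$ has normalized measure $(1-s^2)^{Q/2+o(Q)}$.

### A. Proof of Theorem 1(b) and (c)

**Lemma 2.** Fix $R,H,\epsilon>0$ and put $q=1-e^{-2R}$. For large $Q$ there is a quantizer $\mathcal C$ with shared randomness and at most $e^{QR}$ messages such that, for $\|y\|\le H$ and every unit vector $u$,
$$\mathbb E\mathcal C(y)=y,\qquad\|\mathcal C(y)\|^2\le\|y\|^2/q+\epsilon,\qquad\mathbb E\langle u,\mathcal C(y)-y\rangle^2\le\epsilon.$$

*Proof.* Take $R'<R$ and draw $\lceil e^{QR'}\rceil$ independent uniform unit vectors. Send the index of the vector $z$ closest in angle to $y$. Also send an unbiased random rounding $l$ of $\|y\|$ to a fixed finite grid.

By the cap estimate, $X=\langle z,y/\|y\|\rangle$ tends to $(1-e^{-2R'})^{1/2}$ in $L^2$, and its law does not depend on $y$. The component of $z$ orthogonal to $y$ is isotropic in $y^\perp$. Hence $\mathcal C(y)=lz/\mathbb EX$ has the stated properties when $R'$ is close to $R$ and the grid is fine. ∎

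**The protocol.** Start at $x_0=0$ and broadcast $x_t$. Device $j$ projects $g_j(x_t)$ onto the ball of radius $H_t$, obtaining $y_j$. It then applies an independent quantizer $\mathcal C_j$, which is the identity if $R_j=\infty$. The server sets
$$\hat g=\sum_{j\in S_t}\frac{q_j}{\nu_t}\mathcal C_j(y_j),\qquad x_{t+1}=x_t-\eta_t\hat g.$$
The steps are bounded. By (2), $\|g(x_t)\|$ therefore has a deterministic bound that depends on $H_0,\dots,H_{t-1}$ but not on $H_t$, $Q$ or the population. Every term containing the tolerance of Lemma 2 can thus be made arbitrarily small, and we omit these terms.

**One round.** Condition on $x_t$ and drop the round index. Put
$$\zeta=1+\omega/\nu,\qquad c=\eta(1-\lambda\eta\zeta/2),\qquad\beta=\lambda\eta^2\sigma^2/(2\nu).$$
Then $\lambda\eta\zeta\le1$ and $\eta/2\le c\le\min\{\eta,1/(2\lambda)\}$. Recursion (6) reads $\bar\Delta_{t+1}=\bar\Delta_t-c\varphi(\bar\Delta_t)+\beta$.

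By (2), the change in loss is at most $Z=-\eta\langle g,\hat g\rangle+\lambda\eta^2\|\hat g\|^2/2$. Projection does not increase variance. With $\bar y=\mathbb Ey_j$, Lemma 2 therefore gives
$$\mathbb E\|\hat g\|^2\le\|\bar y\|^2+\sum_j\frac{q_j^2}{\nu^2}\Big(\frac{\|\bar y\|^2+\sigma^2}{q_j}-\|\bar y\|^2\Big)\le\zeta\|\bar y\|^2+\frac{\sigma^2}\nu.\tag{9}$$
If $\|g\|\le H/2$, then $\|\bar y-g\|\le\mathbb E(\|g_j-g\|-H/2)_+\le\sigma^2/(2H)$. In that case,
$$\mathbb EZ\le-c\|g\|^2+\beta+\eta\big(\sigma^2\|g\|/H+\sigma^4/H^2\big).\tag{10}$$

**Part (b).** Choose the $H_t$ successively so large that (10) always applies and its last term is negligible. Assumption 1 and Jensen's inequality give
$$\mathbb E\Phi(x_{t+1})\le\mathbb E\Phi(x_t)-c\varphi(\mathbb E\Phi(x_t))+\beta$$
up to an arbitrarily small error. The map $p\mapsto p-c\varphi(p)$ is increasing and Lipschitz, so induction proves (b).

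**Part (c).** Let $\bar\eta=\max_t\eta_t$ and $\bar\varphi=2\mu\Delta$, and use $H_t=H=\bar\eta^{-1/6}$. We may assume $H$ is large, since $\mathcal V_Q\le\Delta$ always. We claim that $Z\le Z'$ for a variable $Z'$ with
$$\mathbb EZ'\le-c\min\{\|g\|^2,\bar\varphi\}+\beta+O(\eta/H),\qquad\mathbb EZ'^2=O(\eta^2H^4).\tag{11}$$

Given the $y_j$, the weighted quantization errors are independent and centered, with squared norms at most $5q_jH^2/\nu^2$. Their sum has fourth moment at most $3(5H^2/\nu)^2$, and its component along $g$ is negligible. Since $\lambda\eta\le1$ and $\lambda\eta/\nu\le\bar\varphi/\sigma^2$, the quadratic part of $Z$ is $O(\eta H^2)$ in $L^2$.

If $\|g\|\le H/2$, take $Z'=Z$. The right side of (10) decreases in $\|g\|$ beyond $\sigma^2/H$, and (11) follows.

If $\|g\|>H/2$, let $\tilde g$ be the projection of $g$ onto the ball. A negative value of $\langle g,y_j\rangle$ requires $\|g_j-g\|>\|g\|$, so
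$$\langle g,y_j\rangle\ge\langle\tilde g,y_j\rangle-H\|g\|\,\mathbf 1\{\|g_j-g\|>\|g\|\}.$$
Define $Z'$ by making this replacement in $Z$. By Chebyshev's inequality, the subtracted term has mean at most $2\sigma^2$ and second moment at most $H^2\sigma^2$. Also $\|\bar y-\tilde g\|\le\sigma$. Hence (9) gives
$$\mathbb EZ'\le-\eta\big(\|\tilde g\|^2/2-O(H)\big)+\beta.$$
Since $\|\tilde g\|>H/2$, this proves (11).

Finally, let $r_t=\Phi(x_t)-\bar\Delta_t$, so that $r_0\le0$. Assumption 1 gives $\min\{\|g\|^2,\bar\varphi\}\ge\varphi(\bar\Delta_t)-2\mu|r_t|$. Using $(r+y)_+^2\le r_+^2+2r_+y+y^2$ and (11), we obtain
$$\mathbb E(r_{t+1})_+^2\le(1+O(\eta_t))\,\mathbb E(r_t)_+^2+O(\eta_tH^{-2}+\eta_t^2H^4).$$
By (6), $\sum_t\eta_t\le2\Delta/\min_{[\bar\Delta_T,\Delta]}\varphi$. Thus $\mathbb E(r_T)_+^2=O(\bar\eta^{1/3})$, which proves (c). ∎

### B. A Hard Population

Rescaling $x$ by $\sqrt\lambda$ replaces $(\lambda,\mu,\varphi,\sigma^2)$ with $(1,\mu/\lambda,\varphi/\lambda,\sigma^2/\lambda)$. It leaves (5) and (7) unchanged. In the converse proofs we therefore take $\lambda=1$ and $\mu<1$.

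The function $G(p)=p-\varphi(p)/2$ is an increasing, 2-Lipschitz bijection of $[0,\infty)$, and $G(p)\ge(1-\mu)p$. We choose a large integer $M$, then a small $\delta>0$, then a small $\kappa>0$. Set
$$b=\Delta/M,\qquad a=\sqrt{2b},\qquad\psi_k=\Delta-kb,\qquad\tau_k=G^{-1}(\psi_k+b),$$
$$f_k(p)=(1-\delta)p+\frac\delta M\sum_{i=k}^{M-1}(\tau_i-p),\qquad0\le k\le M.$$
The slope $L_k$ of $f_k$ lies in $[1-2\delta,1-\delta]$. For $p\ge0$,
$$f_k(p)-f_{k+1}(p)=\frac\delta M(\tau_k-p),\qquad-2\delta p\le f_k(p)-p\le\delta\tau_0.\tag{12}$$

Let $\Theta$ have independent columns $e_1,\dots,e_M\sim\mathcal N(0,I/Q)$. A *word* is a string $\alpha\in\{\pm1\}^k$ of depth $|\alpha|=k\le M$. Its children append one sign. Define
$$c_\alpha=a(\alpha_1,\dots,\alpha_k,0,\dots,0)\in\mathbb R^M,\qquad P_\alpha(x)=\psi_k+\tfrac12\|x-\Theta c_\alpha\|^2,$$
$$F(x)=\min_\alpha f_{|\alpha|}(P_\alpha(x)).$$
A minimizing word is called *active*.

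**Lemma 3.** Suppose $|\|e_i\|^2-1|\le\kappa$ for all $i$, which holds w.h.p.

(i) $\min F=0$ and $F(0)\le\Delta$.

(ii) If $\alpha$ is active at $x$, then $\|L_{|\alpha|}(x-\Theta c_\alpha)\|^2\ge\varphi(F(x))$.

(iii) Let $\alpha$ be active at $x$, with depth $k\ge1$ and parent $\alpha^-$. If $|\langle x-\Theta c_{\alpha^-},e_k\rangle|\le\kappa\|x-\Theta c_{\alpha^-}\|$, then $\psi_k\ge G(P_{\alpha^-}(x))-3b$.

*Proof.* (i) The function $F$ is nonnegative and vanishes at $\Theta c_\alpha$ when $|\alpha|=M$. Averaging over these words gives $F(0)\le(1-\delta)(1+\kappa)\Delta\le\Delta$.

(ii) At depth $M$, the squared gradient is $2(1-\delta)F\ge2\mu F\ge\varphi(F)$.

At depth $k<M$, put $P=P_\alpha(x)$. The corresponding values for the two children average to $P+b(\|e_{k+1}\|^2-1)$, so one of them is at most $P+b\kappa$. Since $\alpha$ is active, (12) gives $(\delta/M)(\tau_k-P)\le b\kappa$. For small $\kappa$ this implies $G(P)\ge\psi_k+b/2$. Therefore
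$$2(P-\psi_k)-\varphi(P)\ge\max\{b,\,2(1-\mu)P-2\Delta\}\ge c_0(1+P),$$
where $c_0>0$ does not depend on $\delta$.

The squared gradient is $2L_k^2(P-\psi_k)\ge2(P-\psi_k)-8\delta P$. By (12), $\varphi(F)\le\varphi(P)+2\delta(2P+\tau_0)$. Their difference is at least $c_0(1+P)-\delta(12P+2\tau_0)$, which is nonnegative for small $\delta$.

(iii) Put $P=P_{\alpha^-}(x)$. Expanding the square gives
$$P_\alpha(x)\ge P-b\kappa-a\kappa\sqrt{2P}\ge P-\kappa(2b+P).$$
Comparing $\alpha$ with its parent in (12) yields $(\delta/M)(P-\tau_{k-1})\le\kappa(2b+P)$. For small $\kappa$ this forces $P\le\tau_{k-1}+b/2$. Hence $G(P)\le\psi_{k-1}+2b=\psi_k+3b$. ∎

**The devices.** A device has a type $\xi\sim\mathcal N(0,I/Q)$. We give it the envelope $F(x)-\sigma\langle\xi,x\rangle$, up to an additive constant. This function has the form (1). Indeed, each of its pieces is a paraboloid with curvature $L<1$, and
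$$s+\frac L2\|x-z\|^2=\min_u\Big\{s+\frac{L}{2(1-L)}\|u-z\|^2+\frac12\|x-u\|^2\Big\}.$$
So we take $D_k=I$, parameters $w=(u,\alpha)$ and knowledge $m_k(w)=u$. Adding a large multiple of $1+\|\xi\|^2$ makes the private loss nonnegative. All devices break ties between words by the same rule.

For this population, $\Phi=F$ and $g_k(x)=L_{|\alpha|}(x-\Theta c_\alpha)-\sigma\xi$, where $\alpha$ is the selected active word. By Lemma 3, Assumptions 1 and 2 hold w.h.p. Conditioning $\Theta$ on the event of that lemma gives the required prior. The knowledge of a device is
$$(1-L_{|\alpha|})x+L_{|\alpha|}\Theta c_\alpha+\sigma\xi.\tag{13}$$

### C. Two Information Inequalities

Fix the protocol's randomness and number the uploads $1,\dots,N$ in temporal order. Treat the output as a query in round $T$.

A *script* is a list of words $\alpha_1,\dots,\alpha_N$. In its *scripted run*, upload $j$ is computed from (13) with the word $\alpha_j$, whether or not that word is active. The real run equals the scripted run of its own active words. The number of scripts does not depend on $Q$. A property that holds w.h.p. for each script therefore holds w.h.p. for the realized one.

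In a scripted run, message $U_j$ is a function of $U_{<j}$ and
$$Y_j=\Theta z_j+\sigma\xi_j,\qquad z_j=L_{|\alpha_j|}c_{\alpha_j},$$
where $z_j$ is deterministic. For a quantized upload, define
$$r_j=-\frac1Q\ln\Pr(U_j\mid\Theta,U_{<j}).$$
For an unquantized upload we may assume $U_j=Y_j$, and we set $r_j=0$.

**Lemma 4.** Fix levels $l_j\in(0,\infty)$ for quantized uploads and $l_j=\infty$ for the others. Put $\tilde q_j=1-e^{-2l_j}$. For $c\in\mathbb R^M$ and $n\le N$, let
$$\Gamma(c)=\min_{w\in\mathbb R^n}\Big\{\Big\|c-\sum_{j\le n}w_jz_j\Big\|^2+\sigma^2\sum_{j\le n}\frac{w_j^2}{\tilde q_j}\Big\}.$$
For every $\epsilon>0$ and every function $x$ of $U_{\le n}$,
$$\Pr\big(r_j\le l_j\text{ for all }j\le n,\ \ \|x-\Theta c\|^2\le\Gamma(c)-\epsilon\big)\to0,$$
uniformly over protocols and functions $x$.

*Proof.* Write $\Gamma=\Gamma(c)$ and assume $\Gamma\ge\epsilon$. Since $\Gamma$ is continuous in the levels, it suffices to treat the event with $r_j\le l_j-\epsilon$.

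Let $v=c-\sum_jw_jz_j$ at the minimizer. Optimality gives $\langle v,z_j\rangle=\sigma^2w_j/\tilde q_j$, and hence
$$\langle v,c\rangle=\|v\|^2+\sum_j\tilde q_j\langle v,z_j\rangle^2/\sigma^2=\Gamma.\tag{14}$$

Put $s_j=\mathbb E[\xi_j\mid\Theta,U_{\le j}]$. The likelihood of $U_j$ is a Gaussian density or the Gaussian measure of an encoder cell. In both cases its logarithmic gradient with respect to $\Theta z_j$ is $Qs_j/\sigma$. Let $\partial=\sum_iv_i\nabla_{e_i}$. Applying $\partial$ to the log joint density of $(\Theta,U_{\le n})$ gives $-QS$, where
$$S=\Theta v-\sum_j\langle v,z_j\rangle s_j/\sigma.$$

*Size of the score.* If $W$ is a function of $(\Theta,U_{<j})$, conditional Jensen gives
$$\mathbb E\langle s_j,W\rangle^2\le\mathbb E\langle\xi_j,W\rangle^2=\mathbb E\|W\|^2/Q.$$
All cross terms in $\|S\|^2$ therefore vanish in $L^1$. Also, $\|\Theta v\|^2\to\|v\|^2$ in $L^1$.

Given $(\Theta,U_{<j})$, at most $e^{Ql_j}$ quantized messages have $r_j\le l_j$. Each of them determines a direction $\hat s_j=s_j/\|s_j\|$, taken to be zero if $s_j=0$. The cap estimate and a union bound show that
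$$\mathbf 1\{r_j\le l_j\}\,\big(\langle\xi_j,\hat s_j\rangle-\sqrt{\tilde q_j}\big)_+\to0$$
in probability. The convergence also holds in $L^2$, because $\|\xi_j\|$ has bounded fourth moment. Since $\|s_j\|=\mathbb E[\langle\xi_j,\hat s_j\rangle\mid\Theta,U_{\le j}]$, the same holds with $\|s_j\|$ in place of the inner product. For an unquantized upload, $\|s_j\|=\|\xi_j\|\to1$.

By (14), on the event that all $r_j\le l_j$, we have $\|S\|^2\le\Gamma$ up to an error that vanishes in $L^1$.

*Integration by parts.* Put $X=\Theta c-x$. Choose a smooth function $\chi\in[0,1]$ of $(\|X\|^2,r_1,\dots,r_n)$ with bounded derivatives. Let it equal one on the event under study, and vanish unless $\|X\|^2\le\Gamma-\epsilon/2$ and all $r_j\le l_j$.

With the messages held fixed, $\partial\cdot X=Q\langle v,c\rangle=Q\Gamma$. For quantized uploads, $\partial r_j=-\langle v,z_j\rangle s_j/\sigma$. Thus $\mathbb E|\langle\partial\chi,X\rangle|=O(1)$. The density is smooth in $\Theta$ with Gaussian decay, so
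$$\mathbb E[\partial\cdot(\chi X)]=Q\,\mathbb E[\chi\langle X,S\rangle].$$
Dividing by $Q$ and applying Cauchy–Schwarz gives
$$\Gamma\,\mathbb E\chi\le\sqrt{\Gamma(\Gamma-\epsilon/2)}\;\mathbb E\chi+o(1).$$
Hence $\mathbb E\chi\to0$. ∎

When all rates are finite, write $U=(U_1,\dots,U_N)$ and
$$\iota=\frac1Q\ln\frac{\Pr(U\mid\Theta)}{\Pr(U)}.$$
There are at most $\exp(Q\sum_jR_j)$ transcripts. For every $\epsilon>0$ it follows that, w.h.p.,
$$\sum_jr_j+\iota=-\frac1Q\ln\Pr(U)\le\sum_jR_j+\epsilon.\tag{15}$$

**Lemma 5.** Suppose all rates are finite. Let $\Pi$ project onto a subspace of dimension at most $n=N+1$ that is determined by $U$. Put
$$\Lambda=\frac{\det(\Theta^\top(I-\Pi)\Theta)}{\det(\Theta^\top\Theta)}.$$
For every $\epsilon>0$, w.h.p. $\frac12\ln(1/\Lambda)\le\iota+\epsilon$.

*Proof.* Enlarging the subspace lowers $\Lambda$, so assume its dimension is $n$. For a fixed subspace, Gram–Schmidt writes $\Lambda$ as a product of independent $\mathrm{Beta}((Q-n-i+1)/2,\,n/2)$ variables, $i=1,\dots,M$. With $s=(Q-n-M)/2$, the beta integral gives $\mathbb E\Lambda^{-s}=O(Q^{nM/2})$.

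Multiplying by $e^{-Q\iota}$ changes the joint law of $(\Theta,U)$ into the product law. Hence $\mathbb E[\Lambda^{-s}e^{-Q\iota}]=O(Q^{nM/2})$. Markov's inequality gives $s\ln(1/\Lambda)\le Q(\iota+\epsilon/2)$ w.h.p. Finally, $s/Q\to1/2$, and (15) bounds $\iota$ from above. ∎

### D. Proof of Theorem 1(a)

Fix $\epsilon,\epsilon_1>0$. For a quantized upload, let $l_j$ be the least positive multiple of $\epsilon_1$ that is at least $r_j$. Counting messages gives $r_j\le R_j+\epsilon_1$ w.h.p. The levels then lie in a finite set independent of $Q$, so Lemma 4 applies to all of them, all words and all queries simultaneously.

Put $\tilde\nu_t=\sum_{j\in S_t}\tilde q_j$, and let $\tilde\Delta_t$ solve (5) with these sizes. Starting from $p_0=\Delta$, define
$$A_t=\varphi(p_t)+8b,\qquad p_{t+1}=p_t-\frac{A_t^2}{2(A_t+\sigma^2/\tilde\nu_t)},\qquad u_t=2(\Delta-p_t)+A_t.$$
The function $A^2/(A+v)$ is 1-Lipschitz in $A$ for every $v\ge0$. Thus $p_t=\tilde\Delta_t+O(b)$, with a constant depending only on $T$. For large $M$ we have $A_t\le2p_t$, and hence $u_t\le2\Delta$, for all $t\le T$. Also, $u_t=2(\Delta-G(p_t))+8b$ is nondecreasing.

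We prove by induction that the following hold w.h.p.

1. Every query $x$ of round $t\le T$ has $P_\beta(x)\ge p_t-b/2$ for all words $\beta$.
2. Every word used in round $t<T$ has $a^2|\alpha|\le u_t$.

*First statement.* Assume the second statement for earlier rounds. For coefficients $w_j$ on their uploads, put $W_s=\sum_{j\in S_s}|w_j|$. Cauchy–Schwarz gives $\sum_{j\in S_s}w_j^2/\tilde q_j\ge W_s^2/\tilde\nu_s$.

The vector $y=\sum_jw_jz_j$ satisfies $|y_i|\le a\sum_{s<t:\,u_s\ge ia^2}W_s$. For any word $\beta$,
$$2\psi_{|\beta|}+\|c_\beta-y\|^2\ge\sum_{i=1}^M(a-|y_i|)_+^2.$$
Comparing this sum with an integral gives $2\psi_{|\beta|}+\Gamma(c_\beta)\ge2\Delta-u_t+B_t(1)$, where
$$B_t(r)=\min_{W\ge0}\Big\{\int_0^{u_t}\Big(r-\sum_{s<t:\,u_s\ge u}W_s\Big)_+^2du+\sum_{s<t}\frac{\sigma^2W_s^2}{\tilde\nu_s}\Big\}.$$

We claim that $B_t(r)=A_tr_+^2$. This holds at $t=0$ because $u_0=A_0$. Optimizing the last coefficient separately gives the induction step:
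$$\begin{aligned}B_{t+1}(r)&=(u_{t+1}-u_t)r_+^2+\min_{W\ge0}\{A_t(r-W)_+^2+\sigma^2W^2/\tilde\nu_t\}\\&=\big[u_{t+1}-u_t+A_t-2(p_t-p_{t+1})\big]r_+^2=A_{t+1}r_+^2.\end{aligned}$$
Therefore $2\psi_{|\beta|}+\Gamma(c_\beta)\ge2p_t$. Lemma 4 with tolerance $b$ proves the first statement.

*Second statement.* If the depth $k$ is zero or does not exceed a depth used in an earlier round, the claim follows from the monotonicity of $u_t$. Otherwise, in the scripted run, $e_k$ is independent of $x-\Theta c_{\alpha^-}$. The inner-product condition of Lemma 3(iii) then holds w.h.p. That lemma and the first statement give $\psi_k\ge G(p_t)-4b$, which is $a^2k\le u_t$.

At the output, (12) now yields, for large $M$ and small $\delta$,
$$\Phi(x_T)\ge(1-2\delta)(p_T-b/2)\ge\tilde\Delta_T-\epsilon\quad\text{w.h.p.}\tag{16}$$
Finally, $\tilde\nu_t\le\nu_t+4N\epsilon_1$. Recursion (5) is continuous and monotone in the sizes, and $\Phi\ge0$. Letting $\epsilon$ and $\epsilon_1$ tend to zero proves Theorem 1(a). ∎

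### E. Proof of Theorem 2

**Converse.** Keep the setting of Appendix D. We bound the two terms on the left of (15) separately. Since $\varphi(p-s)\ge\varphi(p)-2s$, for $0\le2d<\varphi(p)$ we have
$$\int_{p-d}^p\frac{ds}{\varphi(s)^2}\le\frac d{\varphi(p)(\varphi(p)-2d)},\qquad\int_{p-d}^p\frac{ds}{\varphi(s)}\le\frac12\ln\frac{\varphi(p)}{\varphi(p)-2d}.\tag{17}$$

*Cost of averaging noise.* For a step of $\tilde\Delta_t$, the first right side in (17) equals $\tilde\nu_t/(2\sigma^2)$. Since $\tilde q_j\le2l_j\le2(r_j+\epsilon_1)$, summation gives
$$\sum_jr_j+N\epsilon_1\ge\sigma^2\int_{\tilde\Delta_T}^\Delta\frac{dp}{\varphi(p)^2}.\tag{18}$$

*Cost of tracking new directions.* Let $\Pi_t$ project onto the span of all queries in rounds at most $t$. Define
$$\Sigma_t=\Theta^\top(I-\Pi_t)\Theta,\qquad\hat p_t=\min_\beta\big\{\psi_{|\beta|}+\tfrac12c_\beta^\top\Sigma_tc_\beta\big\},\qquad i_t=\frac12\ln\frac{\det\Sigma_t}{\det\Sigma_{t+1}}.$$
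The sequence $\hat p_t$ is nonincreasing, and $\hat p_0=\Delta-o(1)$ w.h.p. Every query $x$ of round $t$ satisfies $P_\beta(x)\ge\hat p_t$ for all $\beta$.

Let $k$ be the largest depth used through round $t$. Applying Lemma 3(iii) in the round where this depth first occurs gives
$$\psi_k\ge G(\hat p_t)-3b.\tag{19}$$
For $k=0$ this inequality is immediate.

In a scripted run, $\Pi_{t+1}$ does not depend on $e_i$ for $i>k$. The corresponding rows of $\Sigma_{t+1}$ therefore agree with the identity up to $o(1)$, w.h.p. So truncating a deeper word to depth $k$ changes its value in the definition of $\hat p_{t+1}$ by $o(1)$. A shallower word can be extended to depth $k$ at cost at most $o(1)$, by choosing the better child at each step. Hence $\hat p_{t+1}$ is attained up to $o(1)$ by a word $\beta$ of depth $k$.

Since $0\prec\Sigma_{t+1}\preceq\Sigma_t$, all eigenvalues of $\Sigma_t^{-1}\Sigma_{t+1}$ lie in $(0,1]$, and each is at least their product. Thus $\Sigma_{t+1}\succeq e^{-2i_t}\Sigma_t$. Applying this to $c_\beta$ and using (19),
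$$\hat p_{t+1}\ge\psi_k+e^{-2i_t}(\hat p_t-\psi_k)-o(1)\ge\hat p_t-\tfrac12(1-e^{-2i_t})\varphi(\hat p_t)-4b.$$

Let $p'_0=\Delta$ and $p'_{t+1}=p'_t-\frac12(1-e^{-2i_t})\varphi(p'_t)$. These maps are increasing and 2-Lipschitz, so $\hat p_T\ge p'_T-O(b)$, with a constant depending only on $T$. For large $M$ and small $\delta$,
$$\Phi(x_T)\ge(1-2\delta)\hat p_T\ge p'_T-\epsilon.\tag{20}$$
Lemma 5, the inequality $\Sigma_0\preceq\Theta^\top\Theta$ and the second part of (17) give
$$\iota+\epsilon_1\ge\sum_ti_t\ge\int_{p'_T}^\Delta\frac{dp}{\varphi(p)}.\tag{21}$$

*Combining the costs.* Suppose $\sum_jR_j<\mathcal R(\varepsilon)$. Choose $\epsilon$ and $\epsilon_1$ so small that
$$\sum_jR_j+(N+2)\epsilon_1<\mathcal R(\varepsilon+2\epsilon).$$
If $\Phi(x_T)\le\varepsilon+\epsilon$, then (16) and (20) make both $\tilde\Delta_T$ and $p'_T$ at most $\varepsilon+2\epsilon$. Adding (18) and (21) then contradicts (15) with tolerance $\epsilon_1$. So $\Phi(x_T)>\varepsilon+\epsilon$ w.h.p., which proves (a).

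**Achievability.** Return to general $\lambda$. Choose $0<\varepsilon'<\varepsilon$ with $\mathcal R(\varepsilon')<R$. Schedule one upload of rate $r$ in each round, and put $q=1-e^{-2r}$. Then (6) becomes
$$\bar\Delta_t-\bar\Delta_{t+1}=\frac q{2\lambda}\,\frac{\varphi(\bar\Delta_t)^2}{\sigma^2+\varphi(\bar\Delta_t)},\qquad\eta_t\le\frac q\lambda.$$
Stop at the first $T$ with $\bar\Delta_T\le\varepsilon'$. As $r\to0$, we have $q/(2r)\to1$ and $\bar\Delta_T\to\varepsilon'$, and convergence of Riemann sums gives $Tr\to\mathcal R(\varepsilon')$. The error term in Theorem 1(c) also tends to zero. A sufficiently small fixed $r$ proves (b). ∎

### F. Proofs of Propositions 2 and 3

**Proposition 2.** Write the slope of $\varphi$ as $2\lambda\rho$, where $0<|\rho|<1$. In the variable $J=\sigma^2/\varphi(p)$, a round of size $\nu$ acts as
$$J\mapsto J_\nu=\frac{J(J+\nu)}{J+(1-\rho)\nu}.$$
Let $J_{ab}$ be the result of size $a$ followed by size $b$. Direct subtraction gives
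$$J_{ab}-J_{ba}=\frac{(1-\rho)(J_a-J)(J_b-J)}J\left[\frac1{J_a/b+1-\rho}-\frac1{J_b/a+1-\rho}\right].\tag{22}$$
Both $J_a-J$ and $J_b-J$ have the sign of $\rho$, and $\nu J_\nu$ increases strictly in $\nu$. Hence (22) is positive for $a<b$.

Putting the smaller cohort first thus ends at a smaller value of $\varphi$. This means a smaller loss if $\rho>0$ and a larger loss if $\rho<0$. Later rounds preserve strict inequalities, so adjacent exchanges prove (a). Part (b) follows from Remark 1.

For (c), each round lowers (5) by at most $\mu\Delta/\lambda$, so all trajectories stay in $[\Delta/2,\Delta]$. Here $|\rho|$ is a constant multiple of $1/\lambda$. By (22), each adjacent exchange changes the loss by at least a constant times $\lambda^{-2}$. Later rounds retain at least a fraction $(1-\mu/\lambda)^T\ge1/2$ of this change.

The two orders differ by $T^2/4$ exchanges, so their values of $\Delta_T$ differ by a positive constant. The error in Theorem 1(c) is $O(\lambda^{-1/6})$, which proves (c). ∎

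**Proposition 3.** It suffices to stop at the first $T$ with $\Delta_T\le\varepsilon$. Put $d_t=\Delta_t-\Delta_{t+1}$ and $\varphi_t=\varphi(\Delta_t)$. Recursion (5) gives the identities
$$T-2\lambda\sum_t\frac{d_t}{\varphi_t}=2\lambda\sigma^2\sum_t\frac{d_t}{\nu_t\varphi_t^2},\qquad N_{\rm eff}-2\lambda\sigma^2\sum_t\frac{d_t}{\varphi_t^2}=2\lambda\sum_t\frac{\nu_td_t}{\varphi_t}.$$
By Cauchy–Schwarz, the product of the right sides is at least $(2\lambda\sigma\sum_td_t\varphi_t^{-3/2})^2$.

Since $d_t=O(1/\lambda)$ and $\varphi^{-r}$ is Lipschitz on $[\varepsilon/2,\Delta]$, we have $2\lambda\sum_td_t\varphi_t^{-r}=\lambda I_r+O(1)$. This proves (8). Substituting $\nu_t=\gamma\sigma/\sqrt{\varphi_t}$ into the identities gives the stated values of $T$ and $N_{\rm eff}$. ∎
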